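# Optimality conditions over convex sets defined by constraints that need not be tangentially convex

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that tangential convexity can be removed from the KKT theorem of Martínez-Legaz for convex feasible sets in $\mathbb{R}^n$. It suffices that the upper directional derivatives of the active constraints be Lipschitz in the direction. If each active constraint is nondegenerate and there is an open set of feasible directions, then multipliers exist at local minimizers of objectives of the same class, although the Mangasarian–Fromovitz condition and calmness may both fail. If the feasible set is also convex, a refined rule is necessary and sufficient for tangentially convex, pseudoconvex objectives. For continuous constraints whose Slater points are dense in a convex feasible set, we obtain a rule of the latter type, in terms of limiting directions of subgradients, without any nondegeneracy assumption.

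## 1 Introduction

Lasserre [8] discovered that the KKT conditions still characterize the minimizers of a smooth convex function when the constraints are merely differentiable, provided that the feasible set is convex, the Slater condition holds and no active constraint has a vanishing gradient. Dutta and Lalitha [4] proved the analogue for locally Lipschitz, Clarke regular constraints. Martínez-Legaz [10, Thm. 9] derived both results from a theorem on tangentially convex constraints and pseudoconvex objectives. Later work has dealt with upper regular convexificators [6], weaker convexity requirements on the feasible set [5], other constraint qualifications [2, 12, 18], intersections of nonconvex sets [1] and strong subdifferentials [7]. The preprint [14], of which we have seen only the abstract, announces a version for continuous constraints.

As far as we know, the published theorems that derive multipliers from the Slater condition and the nondegeneracy of the individual constraints all require some directional derivative to be convex. This requirement turns the two hypotheses into the Mangasarian–Fromovitz condition. It excludes functions as simple as the minimum of two smooth functions. Without it, the Mangasarian–Fromovitz condition and even calmness can fail (Example 9), so the multiplier rules based on them do not apply.

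Our main result, Theorem 8, removes the requirement. The active constraints need only have upper directional derivatives that are Lipschitz in the direction, as all tangentially convex functions and all locally Lipschitz functions do. We use a nonconvex subdifferential which reduces to the tangential one in the setting of [10], and we assume that each active constraint is nondegenerate with respect to it. For objectives of the same class, multipliers then exist at every local minimizer having an open set of feasible directions, whether or not the feasible set is convex. When it is convex, we identify subgradients that generate its normal cone exactly. This gives a necessary and sufficient condition for the objectives considered in [10]. In particular, the necessity part of the theorem of Dutta and Lalitha holds without regularity, and also with limiting or Michel–Penot subdifferentials (Corollary 13). A second result, Theorem 10, needs no nondegeneracy. It assumes continuous constraints and a convex feasible set in which the Slater points are dense.

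The proofs avoid the Fritz John conditions. They rest on a geometric fact (Proposition 2) and on a penalization carried out inside the set of strictly feasible directions (Proposition 6). The former combines a variant of [16, Thm. 25.6] with a barrier argument; barriers were used in this context in [9]. The latter adapts Clarke's exact penalization [3].

We follow the notation of [16], except that $\operatorname{cone}A$ is the convex cone generated by $A\cup\{0\}$. We write $N_K(a)$ for the normal cone of a convex set $K$ at $a$, $\mathbb{B}$ for the closed unit ball, and $\varphi^+$ for $\max\{\varphi,0\}$.

## 2 Results

We first show that the normal cones of a convex set can be recovered from any dense part of its boundary.

**Lemma 1** *Let $K\subseteq\mathbb{R}^n$ be closed and convex with $\operatorname{int}K\neq\emptyset$, let $P$ be dense in $\operatorname{bd}K$, and let $a\in K$. Let $A$ be the set of limits of unit vectors $\nu_k\in N_K(z_k)$ with $z_k\in P$ and $z_k\to a$. Then $N_K(a)=\operatorname{cone}A$.*

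**Proof.** We may assume that $a=0\in\operatorname{bd}K$. The set $A$ is compact and contained in $N_K(0)$. Fix $e\in\operatorname{int}K$. Then $\langle\nu,e\rangle<0$ for all $\nu\in A$, so $0\notin\operatorname{conv}A$ and $\operatorname{cone}A$ is closed. By the bipolar theorem, it suffices to find, for each $y$ outside $T:=\operatorname{cl}(\mathbb{R}_+K)$, some $\nu\in A$ with $\langle\nu,y\rangle>0$.

For $t\in\,]0,1]$ we have $te\in\operatorname{int}K$ and $ty\notin K$. Hence there is $\tau_t\in[0,1]$ such that $w_t:=(1-\tau_t)e+\tau_ty$ satisfies $tw_t\in\operatorname{bd}K$. Choose $z_t\in P$ with $\|z_t-tw_t\|\le t^2$, and a unit vector $\nu_t\in N_K(z_t)$. Since $0\in K$, we have $\langle\nu_t,z_t\rangle\ge0$, whence $\langle\nu_t,w_t\rangle\ge-t$. Along some sequence $t\to0$ we have $\tau_t\to\tau$ and $\nu_t\to\nu\in A$. The point $(1-\tau)e+\tau y$ belongs to $T$, so $\tau<1$. Therefore $\tau\langle\nu,y\rangle\ge-(1-\tau)\langle\nu,e\rangle>0$. ■

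Recall that the Fréchet subdifferential $\hat\partial\varphi(y)$ consists of the vectors $v$ such that $\varphi(y')\ge\varphi(y)+\langle v,y'-y\rangle+o(\|y'-y\|)$.

**Proposition 2** *Let $K\subseteq\mathbb{R}^n$ be closed and convex with $\operatorname{int}K\ne\emptyset$, and let $\varphi_i:K\to\,]-\infty,0]$ be finitely many continuous functions. Assume that each $\varphi_i$ is negative on a dense subset of $K$, and that at every point of $\operatorname{bd}K$ some $\varphi_i$ vanishes. Let $P_i$ be the interior, relative to $\operatorname{bd}K$, of $\{z\in\operatorname{bd}K:\varphi_i(z)=0\}$. For $a\in K$, set*

$$U_i(a):=\Big\{\lim_k \frac{v_k}{\|v_k\|}\ :\ 0\ne v_k\in\hat\partial\varphi_i(y_k),\ y_k\in\operatorname{int}K,\ y_k\to a\Big\}.$$

*Then:*

(i) *$\bigcup_iP_i$ is dense in $\operatorname{bd}K$.*

(ii) *If $z\in P_i$, every unit vector of $N_K(z)$ belongs to $U_i(z)$.*

(iii) *For every $a\in K$, one has $N_K(a)=\sum_{i:\,\varphi_i(a)=0}\operatorname{cone}\big(U_i(a)\cap N_K(a)\big)$.*

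**Proof.** (i) The closed sets $Z_i:=\{z\in\operatorname{bd}K:\varphi_i(z)=0\}$ cover $\operatorname{bd}K$, and the finitely many sets $Z_i\setminus P_i$ are nowhere dense in it.

(ii) Let $\nu\in N_K(z)$ be a unit vector. Take a closed ball $B$ centered at $z$ such that $\varphi_i=0$ on $B\cap\operatorname{bd}K$. The function $\psi(y):=\langle\nu,z-y\rangle+\|y-z\|^2$ satisfies $\psi(y)\ge\|y-z\|^2$ on $K$. For $k=1,2,\dots$, let $y_k$ minimize $\varphi_ie^{-k\psi}$ over $K\cap B$.

There are points $y\in K\cap B$ with $\varphi_i(y)<0$ arbitrarily close to $z$. Hence $\varphi_i(y_k)<0$, which forces $y_k\in\operatorname{int}K$. Moreover, with $M:=\max_{K\cap B}|\varphi_i|$, every such $y$ satisfies

$$\psi(y_k)\le\psi(y)+\frac1k\log\frac{M}{|\varphi_i(y)|}.$$

Letting $k\to\infty$ and then $y\to z$, we get $\psi(y_k)\to0$, so $y_k\to z$. For large $k$ the point $y_k$ is thus interior to $K\cap B$, and

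$$\varphi_i(y)\ge\varphi_i(y_k)\,e^{k(\psi(y)-\psi(y_k))}$$

for all $y$ near $y_k$, with equality at $y_k$. The gradient of the right hand side at $y_k$, namely $k|\varphi_i(y_k)|\,(\nu-2(y_k-z))$, therefore belongs to $\hat\partial\varphi_i(y_k)$. Its direction tends to $\nu$.

(iii) Apply Lemma 1 with $P=\bigcup_iP_i$. Each $\nu\in A$ is a limit of unit normals at points $z_k\to a$, and we may take all the $z_k$ in the same $P_i$. Then $\varphi_i(a)=0$, and (ii) together with a diagonal argument gives $\nu\in U_i(a)$. This proves the inclusion $\subseteq$; the other one is trivial. ■

A function $g:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, finite at $x$, is *tangentially convex* at $x$ if its directional derivative $g'(x,\cdot)$ exists and is finite and convex [15, 10]. Its *tangential subdifferential* is

$$\partial_Tg(x):=\{v:\langle v,d\rangle\le g'(x,d)\ \ \forall d\in\mathbb{R}^n\}.$$

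Such a function is *pseudoconvex* at $x$ if $g'(x,y-x)\ge0$ implies $g(y)\ge g(x)$.

To extend the first two notions, fix a set of step sizes $\Theta\subseteq\,]0,+\infty[$ with $\inf\Theta=0$, and put

$$g'_\Theta(x,d):=\limsup_{t\in\Theta,\ t\to0}\frac{g(x+td)-g(x)}{t}.$$

The basic choice $\Theta=\,]0,+\infty[$ gives the upper Dini derivative. Other choices are needed only to obtain results on limiting subdifferentials.

**Definition 3** The function $g$ is *tangentially Lipschitz* at $x$ (along $\Theta$) if $h:=g'_\Theta(x,\cdot)$ is real valued and Lipschitz on $\mathbb{R}^n$. In this case, for a nonempty open set $V\subseteq\mathbb{R}^n$ we define

$$\partial_Vg(x):=\operatorname{cl}\bigcup_{d\in V}\hat\partial h(d),\qquad\partial_*g(x):=\partial_{\mathbb{R}^n}g(x).$$

These sets are compact and, in general, nonconvex. The construction is in the spirit of the small subdifferentials of Michel and Penot [11] and Treiman [17]. Multiplier rules with the former, under other constraint qualifications, can be found in [19].

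For a locally Lipschitz function $\varphi$, the limiting subdifferential $\partial_L\varphi(y)$ is the set of limits of vectors $v_k\in\hat\partial\varphi(y_k)$ with $y_k\to y$. In Definition 3 we thus have $\partial_Lh(d)\subseteq\partial_Vg(x)$ for all $d\in V$. We shall use the following facts about locally Lipschitz functions [13, Chs. 1–3]:

- The mapping $\partial_L\varphi$ has nonempty values and closed graph, is locally bounded, and contains $0$ at local minimizers of $\varphi$.
- One has $\partial_L(\varphi+\psi)\subseteq\partial_L\varphi+\partial_L\psi$.
- Every element of $\partial_L(\max_j\varphi_j)(y)$ has the form $\sum_j\theta_jv_j$, with $v_j\in\partial_L\varphi_j(y)$, $\theta_j\ge0$ and $\sum_j\theta_j=1$.
- The Clarke subdifferential is $\partial^\circ\varphi=\operatorname{conv}\partial_L\varphi$.

The Michel–Penot subdifferential $\partial^\diamond\varphi(x)\subseteq\partial^\circ\varphi(x)$ consists of the vectors $v$ such that, for all $w$,

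$$\langle v,w\rangle\le\varphi^\diamond(x,w):=\sup_d\ \limsup_{t\to0^+}\frac{\varphi(x+td+tw)-\varphi(x+td)}{t}.$$

**Lemma 4** (i) *If $g$ is tangentially convex at $x$, then it is tangentially Lipschitz at $x$ along every $\Theta$, and $\partial_*g(x)=\partial_Tg(x)$.*

(ii) *Given finitely many functions that are Lipschitz near $x$, there is $\Theta$ such that each of them, say $g$, is tangentially Lipschitz at $x$ along $\Theta$ and satisfies $\partial_*g(x)\subseteq\partial_Lg(x)\cap\partial^\diamond g(x)$.*

**Proof.** (i) A finite sublinear function $h$ is Lipschitz and satisfies $\hat\partial h(d)=\partial h(d)\subseteq\partial h(0)$ for all $d$, with equality at $d=0$.

(ii) Put $q_t(d):=(g(x+td)-g(x))/t$. By the Arzelà–Ascoli theorem and a diagonal argument, there is a sequence $t_k\downarrow0$ such that, for each of the given functions, $q_{t_k}$ converges uniformly on bounded sets to a Lipschitz function $h$. Take $\Theta:=\{t_k:k\ge1\}$, and let $v\in\hat\partial h(d)$.

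From $h(d+\tau w)-h(d)\le\tau g^\diamond(x,w)$ for $\tau>0$, we get $v\in\partial^\diamond g(x)$.

Next, let $\eta>0$. On a small closed ball centered at $d$, the function $h-\langle v,\cdot\rangle+\eta\|\cdot-d\|$ has $d$ as its only minimizer. Hence minimizers $d_k$ of $q_{t_k}-\langle v,\cdot\rangle+\eta\|\cdot-d\|$ over that ball tend to $d$. For large $k$ this gives

$$v\in\partial_Lq_{t_k}(d_k)+\eta\mathbb{B}=\partial_Lg(x+t_kd_k)+\eta\mathbb{B}.$$

Letting $k\to\infty$ and then $\eta\to0$, we get $v\in\partial_Lg(x)$. Both subdifferentials are closed, so the claim follows. ■

From now on we consider functions $f,g_i:\mathbb{R}^n\to\mathbb{R}\cup\{+\infty\}$, the set

$$S:=\{x\in\mathbb{R}^n:g_i(x)\le0,\ i=1,\dots,m\},$$

a point $\bar x\in S$, and the index set $I:=\{i:g_i(\bar x)=0\}$. Our basic assumption is the following.

**(A)** *For $i\in I$, the function $g_i$ is tangentially Lipschitz at $\bar x$ along $\Theta$. For $i\notin I$, its restriction to each half-line issuing from $\bar x$ is upper semicontinuous at $\bar x$.*

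Under (A) we write $h_i:=(g_i)'_\Theta(\bar x,\cdot)$ for $i\in I$, and

$$D:=\{d:h_i(d)<0\ \ \forall i\in I\},\qquad W:=\operatorname{int}\{d:\bar x+td\in S\text{ for all sufficiently small }t\in\Theta\}.$$

If $S$ is convex, then $W=\operatorname{int}\mathbb{R}_+(S-\bar x)$. In that case $W\neq\emptyset$ exactly when $\operatorname{int}S\ne\emptyset$, which holds for continuous constraints satisfying the Slater condition.

**Lemma 5** *Assume (A). Then $D\subseteq W$, and $h_i\le0$ on $\operatorname{cl}W$ for all $i\in I$. If $W\ne\emptyset$ and $0\notin\partial_Wg_i(\bar x)$ for all $i\in I$, then $D$ is dense in $W$.*

**Proof.** If $d\in D$, then $g_i(\bar x+td)<0$ for all $i$ and all small $t\in\Theta$. Since $D$ is open, $D\subseteq W$. The inequality $h_i\le0$ on $W$ is immediate from the definitions, and it extends to $\operatorname{cl}W$ by continuity.

If $h_i$ vanished on a nonempty open subset of $W$, we would have $0\in\partial_Wg_i(\bar x)$. Under the last hypothesis, each set $\{d\in W:h_i(d)<0\}$ is therefore open and dense in $W$, and so is their intersection $D$. ■

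When the $h_i$ are convex, $D\ne\emptyset$ is the Mangasarian–Fromovitz condition. Otherwise it does not rule out a vanishing convex combination of subgradients of the active constraints. It nevertheless yields multipliers, together with a bound of Slater type.

**Proposition 6** *Assume (A), and let $e\in D$. Let $f$ be tangentially Lipschitz at $\bar x$ along $\Theta$, and let $\bar x$ be a local minimizer of $f$ over $S$. Then there are $\lambda_i\ge0$ $(i\in I)$ such that*

$$0\in\partial_Df(\bar x)+\sum_{i\in I}\lambda_i\partial_Dg_i(\bar x).$$

*If $I\neq\emptyset$, they can be chosen with $\sum_{i\in I}\lambda_i\le f'_\Theta(\bar x,e)/\min_{i\in I}|h_i(e)|$.*

**Proof.** Put $h_0:=f'_\Theta(\bar x,\cdot)$. Since $D\subseteq W$, we have $h_0\ge0$ on $D$, and hence on $\operatorname{cl}D$. If $I=\emptyset$, then $D=\mathbb{R}^n$ and $0\in\hat\partial h_0(0)$, as required.

Otherwise, let $H:=\max_{i\in I}h_i$ and $\varepsilon:=-H(e)>0$. Take $M>h_0(e)/\varepsilon$ and define

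$$\Phi:=h_0+M(H+\varepsilon)^+.$$

This function is nonnegative on $\operatorname{cl}D$. On $\operatorname{bd}D$ we have $H=0$, so there $\Phi\ge M\varepsilon>h_0(e)=\Phi(e)$.

For $\eta>0$, the function $\Phi+\eta\|\cdot-e\|$ is coercive on $\operatorname{cl}D$, so it attains its minimum over $\operatorname{cl}D$ at some point $d$. Since $\Phi(d)\le\Phi(e)$, this point lies in the open set $D$. The sum and maximum rules now give $\lambda_i\ge0$ with $\sum_{i\in I}\lambda_i\le M$ and

$$0\in\partial_Lh_0(d)+\sum_{i\in I}\lambda_i\partial_Lh_i(d)+\eta\mathbb{B}\subseteq\partial_Df(\bar x)+\sum_{i\in I}\lambda_i\partial_Dg_i(\bar x)+\eta\mathbb{B}.$$

All the sets involved are compact, so we conclude by letting $\eta\to0$ and $M\downarrow h_0(e)/\varepsilon$. ■

**Remark 7** Among conditions that involve only the upper Dini derivatives $h_i$, the condition $D\ne\emptyset$ is essentially the weakest one ensuring multipliers. Indeed, if $D=\emptyset$, the constraints $h_i(x-\bar x)+\|x-\bar x\|^2\le0$ $(i\in I)$ have the same derivatives at $\bar x$, and their feasible set is $\{\bar x\}$. Multipliers then exist for all linear objectives only if $\sum_{i\in I}\mathbb{R}_+\partial_*g_i(\bar x)=\mathbb{R}^n$, in which case the KKT conditions carry no information.

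Without tangential convexity, some subgradients may fail to be normal to a convex set $S$, and these must be discarded in a sufficient condition. For $i\in I$ we consider two selections:

$$G_i:=\partial_Wg_i(\bar x)\cap N_S(\bar x),$$

$$B_i:=\operatorname{cl}\{v\in\partial_Wg_i(\bar x):\ sv\in\hat\partial h_i^+(d)\text{ for some }s>0\text{ and }d\in\operatorname{cl}D\}.$$

The second one does not refer to $N_S(\bar x)$. It is obtained by differentiating the first order violation $h_i^+$ at limits of strictly feasible directions.

We can now state the main result.

**Theorem 8** *Assume (A), $W\ne\emptyset$ and*

$$0\notin\partial_Wg_i(\bar x)\quad\text{for every }i\in I.\tag{1}$$

(a) *If $f$ is tangentially Lipschitz at $\bar x$ along $\Theta$ and $\bar x$ is a local minimizer of $f$ over $S$, then there are $\lambda_i\ge0$ $(i\in I)$ such that*

$$0\in\partial_Wf(\bar x)+\sum_{i\in I}\lambda_i\partial_Wg_i(\bar x).\tag{2}$$

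(b) *If $S$ is convex, then $N_S(\bar x)=\sum_{i\in I}\operatorname{cone}G_i$. If, in addition, $f$ is tangentially convex at $\bar x$, the condition*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I}\operatorname{cone}G_i\tag{3}$$

*is necessary for $\bar x$ to be a local minimizer of $f$ over $S$. When $f$ is also pseudoconvex at $\bar x$, it is sufficient for $\bar x$ to be a global minimizer.*

(c) *If $S$ is convex and $0\notin\operatorname{conv}\partial_*g_i(\bar x)$ for every $i\in I$, then (b) remains true with $B_i$ in place of $G_i$.*

**Proof.** (a) By Lemma 5, $\emptyset\ne D\subseteq W$, so Proposition 6 applies.

(b) The closed convex cone $T:=\operatorname{cl}\mathbb{R}_+(S-\bar x)$ satisfies $\operatorname{int}T=W$ and $N_T(0)=N_S(\bar x)$. By Lemma 5, each $h_i$ is nonpositive on $T$ and negative on the dense subset $D$. No point of $\operatorname{bd}T$ belongs to $D$, so some $h_i$ vanishes at each such point. Proposition 2 therefore applies with $K=T$ and $\varphi_i=h_i$ $(i\in I)$.

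The vectors $v_k$ in the definition of $U_i(a)$ lie in the compact set $\partial_Wg_i(\bar x)$, which does not contain $0$. Hence, for every $a\in T$,

$$\text{each element of }U_i(a)\text{ is a positive multiple of an element of }\partial_Wg_i(\bar x).\tag{4}$$

The formula for $N_S(\bar x)$ follows from Proposition 2(iii) with $a=0$.

If $\bar x$ is a local minimizer, the finite sublinear function $f'(\bar x,\cdot)$ attains its minimum over $T$ at $0$. By [16, Thm. 27.4], $0\in\partial_Tf(\bar x)+N_S(\bar x)$, which is (3). Conversely, this inclusion gives $f'(\bar x,y-\bar x)\ge0$ for all $y\in S$, and pseudoconvexity then gives $f(y)\ge f(\bar x)$.

(c) Since $h_i^+$ vanishes on the convex cone $T=\operatorname{cl}D$, we have $\hat\partial h_i^+(d)\subseteq N_T(d)\subseteq N_T(0)$ for $d\in T$. Thus $B_i\subseteq G_i$, and $B_i$ is a compact set not containing $0$.

Let $P_i$ be as in Proposition 2. By Lemma 1 and Proposition 2(i), it suffices to show that every unit vector $\nu\in N_T(z)$ with $z\in P_i$ is a positive multiple of an element of $B_i$. In view of Proposition 2(ii) and (4), we only need to find $c>0$ with $c\nu\in\hat\partial h_i^+(z)$.

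By separation, there are a unit vector $w$ and $c>0$ such that $\langle v,w\rangle\le-c$ for all $v\in\operatorname{conv}\partial_*g_i(\bar x)$. This set contains $\partial^\circ h_i(y)$ for every $y$, so Lebourg's mean value theorem [3, Thm. 2.3.7] yields

$$h_i(y+\tau w)\le h_i(y)-c\tau\qquad(y\in\mathbb{R}^n,\ \tau\ge0).\tag{5}$$

Choose $\delta>0$ such that $h_i=0$ on $(z+2\delta\mathbb{B})\cap\operatorname{bd}T$.

We claim that $z+\delta w\in\operatorname{int}T$. If $y\in\operatorname{int}T$ and $\|y-z\|\le\delta$, then (5) gives $h_i(y+\tau w)<0$ for $0<\tau\le\delta$. Hence the segment $[y,y+\delta w]$ misses $\operatorname{bd}T$, and $y+\delta w\in T$. Letting $y\to z$, we get $z+\delta w\in T$. This point is not in $\operatorname{bd}T$, because $h_i(z+\delta w)<0$. The claim is proved.

Now let $y\notin T$ be so close to $z$ that $\|y-z\|\le\delta$ and $y+\delta w\in\operatorname{int}T$. Then $y+\tau w\in\operatorname{bd}T$ for some $\tau\in\,]0,\delta[$. Thus $h_i(y+\tau w)=0$, and (5) gives $h_i(y)\ge c\tau$. On the other hand, $\langle\nu,y+\tau w-z\rangle\le0$ gives $\langle\nu,y-z\rangle\le\tau$. Therefore

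$$h_i^+(y)\ge c\langle\nu,y-z\rangle.$$

This inequality also holds for $y\in T$, where its right hand side is nonpositive. Since $h_i^+(z)=0$, we conclude that $c\nu\in\hat\partial h_i^+(z)$. ■

The sufficiency in (b) is elementary; the substance of (b) is that the subgradients which are normal to $S$ already generate the whole normal cone. No larger selection would do, since a subgradient $v\notin N_S(\bar x)$ would falsely certify $\bar x$ as a minimizer of $-\langle v,\cdot\rangle$.

Notice also that (1) concerns only feasible directions. For instance, $g(x)=\min\{x,x^3\}$ on $\mathbb{R}$ has $0\in\partial_Lg(0)$, whereas $\partial_Wg(0)=\{1\}$.

**Example 9** In $\mathbb{R}^2$, with canonical basis $e_1,e_2$, let $\bar x=0$ and

$$g_1(x):=\min\{x_2,\ x_1+x_2^2\},\qquad g_2(x):=\min\{x_2,\ -x_1+x_2^2\}.$$

Then $S=\{x:x_2\le0\}$, and the constraints satisfy all the assumptions of [4] except regularity. We have $h_1(d)=\min\{d_2,d_1\}$ and $h_2(d)=\min\{d_2,-d_1\}$. Both tangential subdifferentials at $0$ are empty, whereas

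$$\partial_Wg_1(0)=\partial_*g_1(0)=\partial_Lg_1(0)=\{e_1,e_2\},\qquad\partial_Wg_2(0)=\partial_*g_2(0)=\partial_Lg_2(0)=\{-e_1,e_2\}.$$

All three parts of Theorem 8 apply, with $G_i=B_i=\{e_2\}$. The usual sufficient conditions for the existence of multipliers fail:

- The Mangasarian–Fromovitz condition fails, because the subgradients $e_1$ and $-e_1$ add up to $0$.
- The linearized cone $\{d:h_1(d)\le0,\ h_2(d)\le0\}$ contains $e_2$, which is not tangent to $S$.
- For $f(x)=-x_2$, which is minimized over $S$ at $0$, the problem is not calm. Indeed, for every $M>0$ the function $f+M(g_1^++g_2^+)$ equals $-s+2Ms^2<0$ at $(0,s)$ for small $s>0$.

The example also marks two limits of the theorem. First, $f(x)=-x_1$ satisfies (2) although $0$ is not a minimizer, so (2) is not sufficient. Second, the linear functions $d_1$ and $-d_1$ majorize $h_1$ and $h_2$ and have nonzero gradients, yet these gradients provide no multipliers for $f(x)=-x_2$. Hence our subdifferentials cannot be replaced by those of arbitrary convex majorants of the directional derivatives.

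Applying Proposition 2 to the constraints themselves, rather than to their derivatives, we can dispense with nondegeneracy. Let $U_i$ be the set of limits of $v_k/\|v_k\|$, where $0\ne v_k\in\hat\partial g_i(x_k)$, $x_k\in\operatorname{int}S$ and $x_k\to\bar x$.

**Theorem 10** *Assume that the functions $g_i$ are continuous, that $S$ is convex, and that the Slater points are dense in $S$. Then*

$$N_S(\bar x)=\sum_{i\in I}\operatorname{cone}\big(U_i\cap N_S(\bar x)\big).$$

*If $f$ is tangentially convex at $\bar x$, the condition*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I}\operatorname{cone}\big(U_i\cap N_S(\bar x)\big)$$

*is necessary for $\bar x$ to be a local minimizer of $f$ over $S$. When $f$ is also pseudoconvex at $\bar x$, it is sufficient for $\bar x$ to be a global minimizer.*

**Proof.** The set $S$ is closed, and the Slater points are interior to it. Hence $\operatorname{int}S\neq\emptyset$, and some $g_i$ vanishes at each boundary point. Proposition 2(iii), with $K=S$ and $\varphi_i=g_i$, gives the formula. The rest follows as in the proof of Theorem 8(b). ■

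The density assumption holds whenever $\operatorname{int}S\ne\emptyset$ and no $g_i$ vanishes identically on a nonempty open subset of $S$. The constraints may be non-Lipschitz, or flat to infinite order at $\bar x$.

**Remark 11** The revised manuscript of [10] assumes that $\partial_Tg_i(x)\ne\{0\}$ whenever $x\in S$ and $g_i(x)=0$, but in Theorem 9 it asks for $0\notin\partial_Tg_i(\bar x)$ only for *some* $i\in I$. This has to be read as *every* $i\in I$. To see why, take

$$g_1(x)=\max\{x_1(x_1^2+x_2^2),\ x_2\},\qquad g_2(x)=x_2,\qquad f(x)=-x_1.$$

The literal hypotheses hold, $S=-\mathbb{R}^2_+$, and $0$ is a minimizer. However, $\partial_Tg_1(0)=[0,e_2]$ and $\partial_Tg_2(0)=\{e_2\}$, so there are no multipliers.

Theorem 10 does apply under the literal hypotheses. If a constraint vanished at an interior point of $S$, it would have a local maximum there, and its tangential subdifferential would be $\{0\}$. Hence all interior points are Slater points. In the example, the missing normal $e_1\in U_1$ is obtained along the points $(-s^3,-s)$ as $s\downarrow0$.

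We finish by recovering the theorem of Martínez-Legaz and stating what Theorem 8 gives for locally Lipschitz data.

**Corollary 12** (cf. [10, Thm. 9]) *Let $S$ be convex with nonempty interior. Assume that $f$ and $g_i$ $(i\in I)$ are tangentially convex at $\bar x$, that the other constraints are continuous at $\bar x$, and that $0\notin\partial_Tg_i(\bar x)$ for every $i\in I$. If $\bar x$ minimizes $f$ over $S$, then there are $\lambda_i\ge0$ such that*

$$0\in\partial_Tf(\bar x)+\sum_{i\in I}\lambda_i\partial_Tg_i(\bar x).$$

*The converse holds if $f$ is pseudoconvex at $\bar x$.*

**Proof.** By Lemma 4(i), condition (1) holds and $G_i\subseteq\partial_Tg_i(\bar x)$. By Lemma 5, $\partial_Tg_i(\bar x)\subseteq N_S(\bar x)$. Since the sets $\partial_Tg_i(\bar x)$ are convex, Theorem 8(b) gives $N_S(\bar x)=\sum_{i\in I}\mathbb{R}_+\partial_Tg_i(\bar x)$, and the stated condition is (3). ■

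The same proof works when the upper Dini derivatives of the active constraints are finite and sublinear, with $\partial_T$ defined through them. This is the case for the bounded upper regular convexificators of [6].

**Corollary 13** *Let $f$ and the $g_i$ be locally Lipschitz, and let $\partial$ stand for any one of $\partial_L$, $\partial^\diamond$ and $\partial^\circ$. Assume that $0\notin\partial g_i(\bar x)$ for every $i\in I$. Assume also that there is a nonempty open set $V$ with $\bar x+tV\subseteq S$ for all small $t>0$, as happens when $S$ is convex and the Slater condition holds. If $\bar x$ is a local minimizer of $f$ over $S$, then there are $\lambda_i\ge0$ such that*

$$0\in\partial f(\bar x)+\sum_{i\in I}\lambda_i\partial g_i(\bar x).$$

*If $S$ and $f$ are convex, then $\bar x$ minimizes $f$ over $S$ if and only if*

$$0\in\partial f(\bar x)+\sum_{i\in I}\operatorname{cone}\big(\partial g_i(\bar x)\cap N_S(\bar x)\big).$$

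**Proof.** Choose $\Theta$ as in Lemma 4(ii). Then (A) holds and $V\subseteq W$. Moreover, $\partial_Wf(\bar x)\subseteq\partial f(\bar x)$ and $\partial_Wg_i(\bar x)\subseteq\partial g_i(\bar x)$, so (1) holds. The first assertion follows from Theorem 8(a). The second follows from Theorem 8(b), because $G_i\subseteq\partial g_i(\bar x)\cap N_S(\bar x)\subseteq N_S(\bar x)$, and a finite convex function $f$ is pseudoconvex with $\partial f(\bar x)=\partial_Tf(\bar x)$. ■
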